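# A SHORT PROOF OF THE BLOCKWISE BOOTSTRAP THEOREM OF NAIK-NIMBALKAR AND RAJARSHI

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that the blockwise bootstrap empirical process of a real stationary sequence converges weakly, for almost every sample, to the Gaussian limit of the ordinary empirical process. We assume a continuous marginal distribution, strong mixing coefficients of order $i^{-a}$ for some $a>1$, and a block length which tends to infinity and is $O(n^{1/2-\varepsilon})$ for some $0<\varepsilon<\frac12$. The result contains both main theorems of Naik-Nimbalkar and Rajarshi. Mixing enters only through the covariance inequality for bounded random variables.

*AMS subject classifications.* Primary 62G09; secondary 60F17, 62G30.

*Key words and phrases.* Blockwise bootstrap, empirical processes, strong mixing, almost-sure weak convergence, sample autocovariances.

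## 1. Introduction

Resampling single observations destroys the dependence in a time series. The blockwise bootstrap of Künsch (1989) and Liu and Singh (1992) retains it by resampling stretches of $\ell$ consecutive observations from a sample of size $n$. Since many statistics are functionals of the empirical distribution function, a basic question is whether this scheme reproduces the Gaussian limit of the empirical process.

Naik-Nimbalkar and Rajarshi (1994) answer this question for a continuous marginal distribution and mixing coefficients satisfying $\sum (i+1)^7\alpha(i)^{1/2-\tau}<\infty$ for some $0<\tau<\frac12$. With growing blocks of length $\ell=O(n^{1/2-\varepsilon})$, they obtain conditional weak convergence in probability for $0<\varepsilon<\frac12$, and almost surely for $\frac14<\varepsilon<\frac12$. Their proof starts from moment inequalities of order up to 16 for mixing sums. It then establishes consistency of the bootstrap covariance kernel, uniformly in both arguments and with a rate, and concludes with a restricted chaining theorem of Pollard (1984).

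Bühlmann (1994) obtains almost-sure convergence for all $0<\varepsilon<\frac12$, also for random vectors, under a mixing condition of high polynomial order. Peligrad (1998) needs only $\alpha(i)=O(i^{-a})$ for some $a>1$; see also Radulović and Wegkamp [(2017), Corollary 7]. Her block lengths, however, are of smaller order than $n^{1/3}$ and obey further regularity conditions. Related work for classes of functions under absolute regularity is in Radulović (1996).

In this paper, we prove almost-sure convergence for real observations with a continuous distribution, under Peligrad's mixing rate and for all of Bühlmann's block lengths. The proof uses no higher moment inequality for mixing sums, no uniform consistency of the covariance kernel and no theorem on empirical processes.

The argument rests on one estimate. As Künsch (1989) observes, the bootstrap variance is essentially a weighted sum of $\ell$ sample autocovariances. A second-moment computation shows that each of these has an error of order $n^{-1/2}$, whatever the lag. Their total error is therefore of order at most $\ell n^{-1/2}=O(n^{-\varepsilon})$, and we need not seek any cancellation among them. The underlying sums of lagged products do not involve $\ell$, so a maximal inequality turns this into an almost-sure bound, however irregularly $\ell$ varies with $n$. A dyadic decomposition then gives tightness.

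The individual devices are known. Summing covariances over disjoint intervals by means of random signs is taken from Rio's treatment of the ordinary empirical process [Rio (2000), Chapter 7]. The maximal inequality is proved by the Rademacher–Menshov argument. At the finest scale we use the fact that the bootstrap process jumps only at the observations, as in Lemma 4.3 of Naik-Nimbalkar and Rajarshi (1994), who credit a referee for it. Each of these steps is proved below.

Section 2 fixes the notation and states the results. Section 3 contains the estimate for the bootstrap variance, and Section 4 derives the weak convergence from it.

## 2. Assumptions and main results

Let $\{X_i,\ i\ge1\}$ be a strictly stationary real sequence with marginal distribution function $F$. For $d\ge0$, let $\alpha(d)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $i\ge1$, $A\in\sigma(X_j,\ j\le i)$ and $B\in\sigma(X_j,\ j\ge i+d)$.

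Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$, and put $Z_n=\sqrt n\,(F_n-F)$. When $\sum\alpha(i)<\infty$, the limit

$$
\mathcal K(s,t)=\lim_{n\to\infty}\operatorname{Cov}\big(Z_n(s),Z_n(t)\big) \tag{2.1}
$$

exists, since covariances of indicators at lag $d$ are bounded by $\alpha(d)$. Let $Z$ be the centered Gaussian process with this kernel. Under the assumptions below, it has a version with bounded continuous paths (see Section 3), and we use that version.

The bootstrap is specified by nonrandom positive integers $\ell=\ell(n)\le n$ and $k=k(n)$ with $k\ell/n\to1$. Put $N=n-\ell+1$ and

$$
H_j(t)=\ell^{-1}\sum_{p=1}^{\ell}\mathbf 1[X_{j+p}\le t],\qquad 0\le j<N .
$$

Draw $S_1,\dots,S_k$ independently and uniformly from $\{0,\dots,N-1\}$, independently of the data. Define

$$
F_n^*=k^{-1}\sum_{i=1}^kH_{S_i},\qquad \widetilde F_n=N^{-1}\sum_{j=0}^{N-1}H_j,\qquad Z_n^*=\sqrt{k\ell}\,\big(F_n^*-\widetilde F_n\big). \tag{2.2}
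$$

For $n=k\ell$, this is the process of Naik-Nimbalkar and Rajarshi (1994). Nothing changes if $n$ is restricted to an infinite set of integers. The symbols $E^*$, $\operatorname{Var}^*$ and $\operatorname{Cov}^*$ refer to the $S_i$, with the data held fixed.

Let $\|\cdot\|$ be the supremum norm. For a given data sequence, $Z_n^*\Rightarrow Z$ means that $E^*g(Z_n^*)\to Eg(Z)$ for every functional $g$ on the bounded cadlag functions such that

$$
|g|\le1,\qquad |g(z)-g(z')|\le\|z-z'\|. \tag{2.3}
$$

There is no measurability problem, because $Z_n^*$ takes finitely many values and $Z$ lies in a separable subspace. By the portmanteau theorem, this is weak convergence for the uniform topology, and hence also for the Skorohod topology.

**THEOREM 2.1.** *Suppose that the stationary sequence $\{X_i\}$ satisfies the following:*

(a) $\sum_i\alpha(i)^{1-\theta}<\infty$ *for some* $\theta\in(0,1)$.

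(b) $F$ *is continuous.*

*Let $\ell\to\infty$ and $\ell=O(n^{1/2-\varepsilon})$ for some $0<\varepsilon<\frac12$. Then $Z_n^*\Rightarrow Z$ for almost every data sequence.*

Since $\alpha$ is nonincreasing, (a) is equivalent to $\alpha(i)=O(i^{-a})$ for some $a>1$. Taking $\theta=\frac12+\tau$ gives the following.

**COROLLARY 2.1.** *Suppose that $F$ is continuous and that $\sum(i+1)^7\alpha(i)^{1/2-\tau}<\infty$ for some $\tau\in(0,\frac12)$. If $\ell\to\infty$ and $\ell=O(n^{1/2-\varepsilon})$ for some $0<\varepsilon<\frac12$, then $Z_n^*\Rightarrow Z$ almost surely.*

This contains Theorem 2.1 of Naik-Nimbalkar and Rajarshi (1994), which asserts the convergence along a subsequence of any given subsequence. It also contains their Theorem 2.2, which is the case $\varepsilon>\frac14$. The requirement $\ell\to\infty$ is implicit in their statements and is used at their (3.15). It cannot be omitted, since $\ell=1$ gives Efron's bootstrap, which ignores the serial covariances.

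## 3. Preliminaries

We first reduce to the uniform distribution. The variables $F(X_i)$ are uniform on $[0,1]$, and their mixing coefficients are at most $\alpha(d)$. Almost surely, none of them equals one of the countably many values which $F$ takes on an interval of constancy. On that event,

$$
\mathbf 1[X_i\le t]=\mathbf 1[F(X_i)\le F(t)]\quad\text{for all } i \text{ and } t.
$$

Thus the processes for $\{X_i\}$ are the images of those for $\{F(X_i)\}$ under the map $z\mapsto z\circ F$, which does not increase uniform distances. We therefore assume from now on that the conditions of Theorem 2.1 hold and that $X_1$ is uniform on $[0,1]$.

The letter $C$ stands for finite constants depending only on $\theta$, $\varepsilon$ and the sequences $\alpha$, $\ell$ and $k$. An *interval* is a set $I=(s,t]$ with $0\le s\le t\le1$. We write $|I|=t-s$ and, for a function $z$, $z(I)=z(t)-z(s)$. Put

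$$
Y_i(I)=\mathbf 1[X_i\in I]-|I|,\qquad \gamma_h(I)=E\big[Y_1(I)Y_{1+h}(I)\big].
$$

Since $\gamma_h(I)=P(X_1\in I,\ X_{1+h}\in I)-|I|^2$, we have

$$
|\gamma_h(I)|\le\min\{|I|,\alpha(h)\}\le|I|^\theta\alpha(h)^{1-\theta}.
$$

Hence, for every $\ell$,

$$
\sigma_\ell^2(I):=\operatorname{Var}Z_\ell(I)=\ell^{-1}\sum_{p,p'=1}^{\ell}\gamma_{|p-p'|}(I)\le C|I|^\theta. \tag{3.1}
$$

By (2.1), $\sigma_\ell^2(I)\to\operatorname{Var}Z(I)$ as $\ell\to\infty$, so $\operatorname{Var}Z(I)\le C|I|^\theta$ as well. By Kolmogorov's criterion, a centered Gaussian process on $[0,1]$ with this property has a continuous version.

We shall use the covariance inequality of Ibragimov (1962). If $\xi$ and $\zeta$ are bounded and measurable with respect to $\sigma(X_j,\ j\le i)$ and $\sigma(X_j,\ j\ge i+d)$, respectively, then

$$
|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(d)\,\|\xi\|_\infty\|\zeta\|_\infty. \tag{3.2}
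$$

In this section, $\mathcal P$ denotes any finite family of disjoint intervals. No constant depends on $\mathcal P$.

**LEMMA 3.1.** *Let $\xi(I)$ be a product of one or more factors $Y_j(I)$ with $j\le i$, and $\zeta(I)$ a product of one or more factors $Y_j(I)$ with $j\ge i+d$. The indices may repeat, but do not depend on $I$. Then*

$$
\sum_{I\in\mathcal P}\operatorname{Cov}\big(\xi(I),\zeta(I)\big)\le16\,\alpha(d).
$$

PROOF. We have $|Y_j(I)|\le1$ and, by disjointness, $\sum_I|Y_j(I)|\le2$. For any signs $e_I=\pm1$, the variables $\sum_Ie_I\xi(I)$ and $\sum_Ie_I\zeta(I)$ are thus bounded by 2. By (3.2), their covariance is at most $16\alpha(d)$. Averaging over all choices of signs removes the cross terms. □

The point of the next lemma is that its bound does not depend on the lag $h$.

**LEMMA 3.2.** *Let $W_i(I)=Y_i(I)$ for all $i$, or let $W_i(I)=Y_i(I)Y_{i+h}(I)-\gamma_h(I)$ for all $i$, where $h\ge0$. Then, for $r\ge1$,*

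$$
E\left[\max_{I\in\mathcal P}\ \max_{1\le u\le v\le2^r}\Big|\sum_{i=u}^vW_i(I)\Big|\right]\le Cr2^{r/2}. \tag{3.3}
$$

PROOF. Let $c(d)=\sum_IE[W_1(I)W_{1+d}(I)]$. In the first case, Lemma 3.1 gives $c(d)\le16\alpha(d)$. In the second case, it gives $c(d)\le16\alpha(d-h)$ for $d\ge h$. For $0\le d<h$, we split off the first factor instead. Suppressing $I$ and using $EY_1=0$, we have

$$
E[W_1W_{1+d}]=\operatorname{Cov}\big(Y_1,\ Y_{1+d}Y_{1+h}Y_{1+d+h}\big)-\gamma_h^2 .
$$

Dropping the last term and applying Lemma 3.1 gives $c(d)\le16\alpha(d)$.

Put $A=\sum_{d\ge0}\alpha(d)$. In both cases, for any set $B$ of $b$ consecutive positive integers,

$$
\sum_{I\in\mathcal P}E\Big(\sum_{i\in B}W_i(I)\Big)^2=\sum_{i,j\in B}c(|i-j|)\le64Ab. \tag{3.4}
$$

For $0\le m\le r$, cut $\{1,\dots,2^r\}$ into consecutive pieces $B$ of length $2^m$. Let $T_m$ be the maximum of $|\sum_{i\in B}W_i(I)|$ over these pieces and over $I\in\mathcal P$. Bounding $T_m^2$ by the sum of all the squares, we get $ET_m^2\le64A2^r$ from (3.4).

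By the binary expansion of $v$, the set $\{1,\dots,v\}$ is a disjoint union of such pieces, at most one of each length. The maximum in (3.3) is therefore at most $2\sum_{m=0}^rT_m$, whose expectation is at most $16\sqrt A\,(r+1)2^{r/2}$. □

We now turn to the bootstrap variance. With $S=S_1$, it equals

$$
\widehat\sigma_n^2(I):=\operatorname{Var}^*Z_n^*(I)=\ell\operatorname{Var}^*H_S(I)=\ell^{-1}\sum_{p,p'=1}^{\ell}\operatorname{Cov}^*\big(Y_{S+p}(I),Y_{S+p'}(I)\big). \tag{3.5}
$$

We measure its error, together with that of the bootstrap mean, by

$$
\Delta_n(I)=\big|\widehat\sigma_n^2(I)-\sigma_\ell^2(I)\big|+\ell\,\big|\widetilde F_n(I)-|I|\big|.
$$

**THEOREM 3.1.** *Under the conditions of Theorem 2.1, with $X_1$ uniform on $[0,1]$, we have, for every $r\ge1$ and every finite family $\mathcal P$ of disjoint intervals,*

$$
E\left[\max_{2^{r-1}<n\le2^r}\ \max_{I\in\mathcal P}\Delta_n(I)\right]\le Cr2^{-\varepsilon r}.
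$$

PROOF. Denote the maximum in (3.3) by $M$ in the first case of Lemma 3.2, and by $M_h$ in the second. Let $2^{r-1}<n\le2^r$, $I\in\mathcal P$ and $1\le p\le p'\le\ell$.

The index $S+p$ is uniform on $N$ consecutive integers in $\{1,\dots,2^r\}$. Hence, suppressing $I$,

$$
|E^*Y_{S+p}|\le \frac MN,\qquad \big|E^*[Y_{S+p}Y_{S+p'}]-\gamma_{p'-p}\big|\le \frac{M_{p'-p}}N .
$$

As $|E^*Y_{S+p'}|\le1$, the covariance in (3.5) differs from $\gamma_{p'-p}$ by at most $(M_{p'-p}+M)/N$. Also, $\ell(\widetilde F_n(I)-|I|)=\sum_{p=1}^\ell E^*Y_{S+p}$. Comparing (3.5) with (3.1), where each lag occurs at most $2\ell$ times, we obtain

$$
\Delta_n(I)\le\frac2N\sum_{h=0}^{\ell-1}(M_h+M).
$$

For all $n$ in the given range, $1/N\le C2^{-r}$ and $\ell\le L:=\lceil C2^{(1/2-\varepsilon)r}\rceil$. Thus

$$
\Delta_n(I)\le C2^{-r}\sum_{h=0}^{L-1}(M_h+M).
$$

The right-hand side depends on neither $n$ nor $I$. By Lemma 3.2, its expectation is at most $C2^{-r}Lr2^{r/2}\le Cr2^{-\varepsilon r}$. □

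Let $\mathcal D_m$ be the partition of $(0,1]$ into $2^m$ intervals of equal length. From here on, $r=r(n)$ is the integer with $2^{r-1}<n\le2^r$.

**COROLLARY 3.1.** *Under the conditions of Theorem 3.1, the following hold almost surely:*

(a) *For all large $n$, $\Delta_n(I)\le2^{-\varepsilon r/2}$ for every $I\in\mathcal D_1\cup\dots\cup\mathcal D_r$.*

(b) *$\widehat\sigma_n^2(I)\to\operatorname{Var}Z(I)$ for every interval $I$ with dyadic rational endpoints.*

PROOF. Apply Theorem 3.1 and Markov's inequality to each of $\mathcal D_1,\dots,\mathcal D_r$. The probability that the bound in (a) fails for some $n\in(2^{r-1},2^r]$ is at most $Cr^22^{-\varepsilon r/2}$. This is summable in $r$, so the Borel–Cantelli lemma gives (a).

The same argument with $\mathcal P=\{I\}$ shows that $\Delta_n(I)\to0$ almost surely for each of the countably many intervals in (b). Since $\ell\to\infty$, we also have $\sigma_\ell^2(I)\to\operatorname{Var}Z(I)$. □

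## 4. Proofs of the main results

Fix a data sequence $x_1,x_2,\dots$ in $(0,1)$ for which both parts of Corollary 3.1 hold. Almost every sequence has these properties. What remains concerns independent variables only, for

$$
Z_n^*(I)=\sum_{i=1}^k\sqrt{\ell/k}\,\big[H_{S_i}(I)-\widetilde F_n(I)\big] \tag{4.1}
$$

is a sum of $k$ centered i.i.d. terms, each bounded in absolute value by $\sqrt{\ell/k}=O(n^{-\varepsilon})$.

Let $\pi_m(t)=2^{-m}\lfloor2^mt\rfloor$ and $\eta=\min\{\theta/2,\varepsilon/4\}$.

**LEMMA 4.1.** *For all large $n$ and all $1\le q\le r$,*

$$
E^*\|Z_n^*-Z_n^*\circ\pi_q\|\le C\sum_{m\ge q}m2^{-\eta m}.
$$

PROOF. Put $\mathcal E_m=\mathcal D_m$ for $1\le m<r$. Let $\mathcal E_r$ consist of $\mathcal D_r$ and the intervals $(\pi_r(x_i),x_i]$, $1\le i\le n$. Each $\mathcal E_m$ has at most $2^{m+1}$ members.

For $t\in[0,1]$, split $(\pi_q(t),t]$ into the intervals $(\pi_{m-1}(t),\pi_m(t)]$, $q<m\le r$, and the remainder $(\pi_r(t),t]$. The interval with index $m$ is empty or belongs to $\mathcal D_m$.

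The step function $Z_n^*$ jumps only at $x_1,\dots,x_n$. Its increment over the remainder is zero if the remainder contains none of these points. Otherwise, if $x_i$ is the largest of them in the remainder, then $\pi_r(x_i)=\pi_r(t)$ and the increment equals that over $(\pi_r(x_i),x_i]$. Consequently,

$$
\|Z_n^*-Z_n^*\circ\pi_q\|\le2\sum_{m=q}^r\max_{J\in\mathcal E_m}|Z_n^*(J)|. \tag{4.2}
$$

Next, for all large $n$,

$$
\widehat\sigma_n^2(J)\le C2^{-2\eta m},\qquad J\in\mathcal E_m,\ 1\le m\le r. \tag{4.3}
$$

Indeed, for $J\in\mathcal D_m$, (3.1) and Corollary 3.1(a) give $\widehat\sigma_n^2(J)\le C2^{-\theta m}+2^{-\varepsilon r/2}$. Each additional member $J$ of $\mathcal E_r$ lies in some $I\in\mathcal D_r$. Since $0\le H_S(J)\le H_S(I)\le1$,

$$
\widehat\sigma_n^2(J)\le\ell E^*\big[H_S(J)^2\big]\le\ell\widetilde F_n(I)\le\ell2^{-r}+\Delta_n(I)\le C2^{-\varepsilon r/2}.
$$

This proves (4.3).

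We now use the standard exponential bound for a finite maximum. Take $\lambda=2^{\eta m}$. As $\lambda\le(2n)^{\varepsilon/4}$, we have $\lambda\sqrt{\ell/k}\le1$ for all $m\le r$ once $n$ is large. Apply the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, to each term of (4.1). By (4.3),

$$
E^*e^{\pm\lambda Z_n^*(J)}\le\big(1+\lambda^2\widehat\sigma_n^2(J)/k\big)^k\le e^C,\qquad J\in\mathcal E_m.
$$

Jensen's inequality then yields

$$
\begin{aligned}
E^*\max_{J\in\mathcal E_m}|Z_n^*(J)|
&\le\lambda^{-1}\log\sum_{J\in\mathcal E_m}E^*\big[e^{\lambda Z_n^*(J)}+e^{-\lambda Z_n^*(J)}\big]\\
&\le\lambda^{-1}\log\big(2^{m+2}e^C\big)\le Cm2^{-\eta m}.
\end{aligned}
$$

Substituting this in (4.2) proves the lemma. □

PROOF OF THEOREM 2.1. Fix $q\ge1$. By (4.1), the vector $\big(Z_n^*(j2^{-q})\big)_{0\le j\le2^q}$ is a sum of independent centered vectors, bounded in norm by a number which tends to zero. The Lindeberg condition therefore holds.

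Since $Z_n^*(0)=Z(0)=0$, Corollary 3.1(b) gives, for dyadic rationals $s\le t$,

$$
2\operatorname{Cov}^*\big(Z_n^*(s),Z_n^*(t)\big)=\widehat\sigma_n^2\big((0,s]\big)+\widehat\sigma_n^2\big((0,t]\big)-\widehat\sigma_n^2\big((s,t]\big)\to2\mathcal K(s,t).
$$

By the multivariate Lindeberg–Feller theorem, the vector converges in distribution to $\big(Z(j2^{-q})\big)_{0\le j\le2^q}$.

Let $g$ satisfy (2.3). Then $g(z\circ\pi_q)$ is a bounded continuous function of the values $z(j2^{-q})$, so $E^*g(Z_n^*\circ\pi_q)\to Eg(Z\circ\pi_q)$. Together with Lemma 4.1, this shows that

$$
\limsup_{n\to\infty}\big|E^*g(Z_n^*)-Eg(Z)\big|\le C\sum_{m\ge q}m2^{-\eta m}+E\min\big\{2,\|Z-Z\circ\pi_q\|\big\}.
$$

As $q\to\infty$, the first term tends to zero. So does the second, by uniform continuity of the paths of $Z$ and bounded convergence. The data sequence was fixed before $g$ was chosen, so $Z_n^*\Rightarrow Z$ for almost every data sequence. □

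REMARK 4.1. The proof does not use weak convergence of the ordinary empirical process. Under (a) and (b) of Theorem 2.1, $Z_n$ does converge weakly to $Z$, by Theorem 7.2 of Rio (2000). The bootstrap process and the process it imitates thus have the same limit.
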